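# Non-stationary Gaussian Process Bandits without a Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for non-stationary Gaussian process (GP) bandits take a kernel as input. In applications, that kernel is often the empirical covariance of the very rewards that are being learned. We ask whether bandit feedback suffices to compete with the best kernel in hindsight. On a domain of $K$ points, we give an algorithm that knows only $K$ and the horizon $T$. Its dynamic regret is
$$\tilde O\big(\gamma_T^{1/3}B_T^{1/3}T^{2/3}+\gamma_T^{O(1)}\sqrt{KT}\big),$$
simultaneously for every kernel under which the rewards have bounded norm. Here $\gamma_T$ is the maximum information gain of that kernel, and $1\le B_T\le T^{2/5}$ is the unknown variation budget. The first term was previously attainable only with the kernel given. The second is, up to powers of $\gamma_T$, the cost of one stationary $K$-armed bandit. A simpler version covers all budgets, with a larger power of $\gamma_T$ in the first term. For an unknown kernel with polylogarithmic information gain, the minimax regret is therefore $\tilde\Theta(B_T^{1/3}T^{2/3}+\sqrt{KT})$. The results are information-theoretic: the algorithms take exponential time.

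## 1 Introduction

GP bandits let a learner optimize over a large domain by sharing information between similar actions (Srinivas et al., 2010). This sharing matters most when rewards drift, because the learner must then explore again and again. Without structure, the optimal dynamic regret on $K$ actions is of order $(KB_T)^{1/3}T^{2/3}$ (Besbes et al., 2014). With a kernel, $K$ gives way to the information gain. The weighted algorithm of Deng et al. (2022) has the bound $\tilde O(\gamma_T^{7/8}B_T^{1/4}T^{3/4})$, and Hong et al. (2023) obtain $\tilde O(\gamma_T^{1/3}B_T^{1/3}T^{2/3})$ without knowing $B_T$.

These guarantees leave open where the kernel comes from. In their stock market experiment, Deng et al. take it to be the empirical covariance of the prices. A learner who sees one noisy reward per round does not have this matrix. Still, drift exposes the correlations between actions, so one may hope to learn the kernel while using it.

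There are three obstacles. A single action may behave unlike all the others, and it may be the best one, so errors must be controlled at every action. Clearly bad actions are too expensive to measure precisely, and the set of good actions keeps changing. Finally, the learner cannot check a kernel by averaging for longer, since averaging erases the fast fluctuations that the kernel has to explain.

**Contributions.** First, we give an online procedure that reconstructs a covariance kernel on a changing set of actions from a few queries inside that set. For rank $r$, it errs only $K\,\mathrm{poly}(r,\log T)$ times. It needs no incoherence, conditioning or diversity assumption.

Second, we use it to maintain weights on kernels. Each kernel is scored against the reconstructed empirical covariance of the recent rewards. Scoring is rare, so its polynomial overhead stays out of the leading term of the regret.

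Third, we prove the regret bound $\tilde O((r_*B_T)^{1/3}T^{2/3}+r_*^{O(1)}\sqrt{KT})$ for $B_T\le T^{2/5}$. Here $r_*$ is an effective rank of the rewards, which is at most of order $\gamma_T$ for every valid kernel. Neither $r_*$ nor $B_T$ is known to the algorithm. The first term is optimal in all three parameters even when the kernel is given, and a term $\sqrt{KT}$ is unavoidable when it is not.

**Related Work.** For a known kernel, Zhou and Shroff (2021) analyze restarts and sliding windows. Iwazaki and Takeno (2024) and Cai and Scarlett (2025) prove lower bounds. The former also sharpen the upper bound for Matérn kernels, and we do not claim that refinement. In the Bayesian setting, Ziomek et al. (2024) study time-varying problems whose prior is one of several candidates.

Unknown representations have mainly been studied when the learner is told which stationary problem it faces. Qin et al. (2022) and Duong et al. (2024, 2026) consider sequences of linear bandit tasks in a shared subspace. Lee et al. (2023) consider observed contexts with a lumpable or low-rank reward matrix. In our problem there are no tasks or contexts, and the reward function may change in every round.

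Several ingredients are borrowed. Weights on a net of subspaces, updated during randomly placed exploration, appear in Duong et al. (2024). Random scheduling of learners at several time scales follows Wei and Luo (2021). Randomizing within a window to estimate its average reward follows Hong et al. (2023) and Iwazaki and Takeno (2024). We also use weighted majority (Littlestone and Warmuth, 1994), learners that abstain (Li et al., 2008), the exchange argument for barycentric spanners (Awerbuch and Kleinberg, 2008), and the sampling argument of Karger et al. (1995).

## 2 Problem Statement and Preliminaries

The domain $D$ has $K$ arms, where $2\le K\le T$ and $T\ge4$. The functions $f_1,\dots,f_T:D\to[-1,1]$ are fixed in advance. In round $t$ the learner picks $x_t$ and observes $y_t=f_t(x_t)+\zeta_{t,x_t}$. The $\zeta_{t,x}$ are independent, centered and 1-sub-Gaussian. The dynamic regret is
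$$R_T=\sum_{t=1}^T\big(\max_x f_t(x)-f_t(x_t)\big).$$

**Time-varying Budget**: Let $B_T\ge1$ be any upper bound on $\sum_t\|f_{t+1}-f_t\|_\infty$. For a kernel with $k(x,x)\le1$, the variation in the norm of its reproducing kernel Hilbert space dominates this sum.

**Maximum Information Gain**: For a kernel $k$, let $\gamma_T(k)$ be the maximum of $\frac12\ln\det(I+[k(x_i,x_j)]_{i,j\le T})$ over $x_1,\dots,x_T\in D$.

**Effective Rank**: Let $r_*$ be the least integer $r\ge1$ such that the matrix $[f_t(x)]$ is entrywise within $\sqrt{r/T}$ of a matrix of rank at most $r$. Thus $r_*\le K$.

For $r\le T$ let $\mathcal G=(T^{-1}\mathbb Z\cap[-1,1])^r$. A *feature map* is a function $\varphi:D\to\mathcal G$. A *relation* of $\varphi$ is a vector $c\in\mathbb R^D$ with $\sum_xc_x\varphi(x)=0$. If $r\ge r_*$, some feature map $\varphi_*$ satisfies
$$|\langle c,f_t\rangle|\le2\sqrt{r/T}\,\|c\|_1\quad\text{for all }t\text{ and all relations }c\text{ of }\varphi_*.\tag{1}$$
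To see this, choose a basis of maximal volume among the columns of the approximating matrix. By Cramer's rule, all columns have coordinates in $[-1,1]$ in this basis. Rounding the coordinates to the grid changes each entry by at most $r/T$.

**Conventions**: We write $\Lambda=\log_2T$, and $\tilde O$ hides powers of $\Lambda$. The letter $C$ denotes absolute constants. "With high probability" (w.h.p.) means with failure probability at most $T^{-C}$, for $C$ as large as needed. We take union bounds over polynomially many events. For adapted variables $X_i\in[0,b]$, Freedman's inequality gives, w.h.p. and for all partial sums,
$$\sum X_i\le2\sum\mathbb E_{i-1}X_i+Cb\Lambda,\qquad\sum\mathbb E_{i-1}X_i\le2\sum X_i+Cb\Lambda.\tag{2}$$

## 3 Weighted Kernel Selection

**Completers.** A *completer* with parameters $(r,\eta)$ serves a sequence of calls. In call $s$ it sees a set $E_s\subseteq D$, while a seminorm $\nu_s$ on $\mathbb R^{E_s}$ stays hidden. It names a list of $P$ queries in $E_s$. It then receives an answer $\hat\nu_s(c)$ for every linear combination $c$ of the queries. The answers are *accurate* if
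$$|\hat\nu_s(c)-\nu_s(c)|\le\eta\|c\|_1\quad\text{for all such }c.$$
The completer either quits or outputs, for each $x\in E_s$, a combination $c_s(x)$ of the queries with $\|c_s(x)\|_1\le P$. The call is a *mistake* if $\nu_s(e_x-c_s(x))>P\eta$ for some $x$, where $e_x$ is the unit vector of $x$.

Let $Q$ be the least power of two above $Cr\Lambda$, for a large $C$. The number $P\ge Q$ is a power of two of size $(r\Lambda)^{O(1)}$, supplied by Theorem 1.

**Measurements.** To *measure* a list on a set $W$ of rounds, play the query in a uniformly random position $i_t$ in each round. Set
$$z_i=\frac P{|W|}\sum_{t\in W}\mathbf 1\{i_t=i\}\,y_t.$$
The mean of $z_i$ is the value of $\bar f_W=|W|^{-1}\sum_{t\in W}f_t$ at query $i$. Its error is $CP/\sqrt{|W|}$-sub-Gaussian.

**One time scale.** The learner of *level* $\ell$ has a rank guess $r$ and a power of two $q\ge P^{16}$. Put
$$\varepsilon=2^{-\ell},\qquad n_\ell=4Q4^\ell,\qquad j_1=\max\{0,\ell-5\log_2P\},\qquad j_0=\ell-25\log_2q.$$
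Its rounds are grouped into *blocks* of $n_\ell$ rounds and *stretches* of $q^{12}$ blocks. Each block runs phased elimination afresh, with $E^j=D$ for $j\le0$. Phase $j$ computes an estimate $\hat g$ on $E^j$ and sets
$$E^{j+1}=\{x\in E^j:\hat g(x)\ge\max\nolimits_{E^j}\hat g-4\cdot2^{-j}\}.\tag{3}$$
In the *full version* of the algorithm, level $\ell$ is called *sharp* if $q2^\ell\ge T^{1/5}$. In the *basic version*, no level is sharp.

**Algorithm 1 (level $\ell$).** Give every feature map weight 1. At the start of each stretch, draw a map $\varphi$ in proportion to the weights. If the level is sharp, make the stretch a *training* stretch with probability $q^{-25}$. All other stretches are *ordinary*.

1. *Coarse phases, in every block.* Each phase $0\le j<j_1$ has its own completer, with $\eta=2^{-j}/(2P)$, which persists across blocks. Call it $2^{j_1-j}$ times on $E^j$. In each call, measure the queries on $P^54^j$ rounds and answer $\hat\nu(c)=|\langle c,z\rangle|$. Let $\hat g(x)$ be the median of $\langle c_s(x),z\rangle$ over these calls.

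2. *Fine phases, in an ordinary stretch.* For $j=j_1,\dots,\ell$, choose a distribution $\pi$ on $E^j$ and let $\Sigma=\mathbb E_\pi\varphi\varphi^\top$. By Kiefer and Wolfowitz (1960), we can arrange that every $\varphi(x)$, $x\in E^j$, is in the range of $\Sigma$ and satisfies $\varphi(x)^\top\Sigma^+\varphi(x)\le r$. Play $Q4^j$ independent draws from $\pi$. Let $\hat g(x)$ be the average of $\varphi(x)^\top\Sigma^+\varphi(x_t)y_t$.

3. *Scoring, in a training stretch.* Let $E^+$ be the set $E^{j_0}$ of the first block. A stretch of either kind is *stable* if $E^{j_1}\subseteq E^+\subseteq E^{j_0-4}$ in each of its blocks.
   - Make one call on $E^+$ to a further completer, with $\eta=\varepsilon/q^2$.
   - Cut the rounds reserved for fine phases in the stretch into $M$ *cells* of $Q4^{j_1}$ rounds. In cell $u$, pair consecutive rounds and split each pair at random between two halves. Measure the queries on both halves, obtaining $z_u$ and $z_u'$.
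   - As soon as a block violates stability, stop measuring, cancel the call and restore the completer's state.
   - If the stretch is stable, answer with
   $$\hat\nu(c)=\Big(\tfrac1M\textstyle\sum_u\langle c,z_u\rangle\langle c,z_u'\rangle\Big)_+^{1/2}.$$
   Then halve the weight of every map that has a relation $c$, supported on $E^+$, with $\hat\nu(\sum_xc_xc_s(x))>3P\eta\|c\|_1$.

4. In the remaining rounds of a block, play any arm of the last set computed. Quit if a completer quits or the total weight falls below $2^{-PK}$.

In a coarse call on rounds $W$, the hidden seminorm is $|\langle c,\bar f_W\rangle|$. The seminorm of a stretch is given by
$$\nu(c)^2=\frac1M\sum_u\langle c,\bar f_u\rangle^2.\tag{4}$$
This is the quadratic form of the uncentered empirical covariance kernel of its cells.

**Unknown rank and budget.** Let $\chi_\ell=1$ for sharp levels and $\chi_\ell=P^5$ for the others. Put $\Gamma_\ell=\chi_\ell2^{-\ell}T$.

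**Algorithm 2.** Start with $r=1$.

1. Let $L$ be the largest integer with $n_L\le2^{-L}T$ and $P^{640}K4^L\le T$.
2. If $L<0$, play arbitrarily until the end. Otherwise let $q$ be the largest power of two with $q^{40}K4^L\le T$. Start an *epoch* with fresh learners of levels $0,\dots,L$.
3. Cut time into *periods* of $n_L$ rounds. Independently give each period to level $\ell<L$ with probability $p_\ell=\Gamma_L/(2\Gamma_\ell)$. Give it to level $L$ with the remaining probability $p_L\ge1/2$. Let $Y_i$ be the total reward observed in period $i$ of the epoch.
4. If a learner quits, double $r$ and go to step 1. If $\sum_{i\ge2}(Y_i-Y_{i-1})_+>C_0\Lambda^3\Gamma_L$, raise an *alarm*: decrease $L$ by one and go to step 2. Here $C_0$ is a large constant.

## 4 Confidence Bounds

Without a kernel, we cannot be confident about unobserved arms in every call. We can instead bound the number of calls in which any arm is wrong.

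**Theorem 1.** *There is a completer with $P=(r\Lambda)^{O(1)}$ and the following guarantee. Fix in advance at most $T$ calls and a rule for answering. Suppose that the answer for $c$ depends only on the queries in positions where $c$ is nonzero. Then w.h.p., provided all answers received are accurate:*

*(i) the completer makes at most $PK$ mistakes before it quits;*

*(ii) it never quits if some feature map satisfies $\nu_s(c)\le\eta\|c\|_1$ for all $s$ and all its relations $c$ supported on $E_s$.*

**Proof Sketch for Theorem 1.** A wrong arm among $m$ is found by a random test once in $m$ calls. A vote over all feature maps could therefore make about $mK$ mistakes. We vote instead over experts described by only about $K/m$ bits, and ask them to predict only half of the arms. The other half is passed to the same procedure with $m/2$. A good expert knows the features of a few anchor arms, sampled more densely among atypical arms, and learns the other features from the tests. The full proof is in Appendix B.

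**Lemma 2.** *W.h.p., every coarse measurement in Algorithm 1 has error at most $\eta$ in each position, so the coarse answers are accurate. If $B_T\le T^{2/5}$, the answers in training stretches are also accurate w.h.p.*

**Remark 1.** The accuracy $\varepsilon/q^2$ in a training stretch is far below the noise level of one cell. It is attainable because second moments accumulate over cells even when the rewards oscillate. The two halves of a cell must have nearly equal means, and this is the reason for the condition $B_T\le T^{2/5}$.

## 5 Dynamic Regret

For a block or stretch $J$, let $V_J$ be the variation between its first and last rounds. Put $\chi_\ell'=\chi_\ell$ if $r_*\le q$, and $\chi_\ell'=P^5$ otherwise.

**Theorem 3.** *Let $q\ge P^{16}$ and $q^{40}K4^\ell\le T$. If level $\ell$ is sharp, assume $B_T\le T^{2/5}$. Run Algorithm 1 on a fixed increasing sequence of rounds. W.h.p., it does not quit if $r\ge r_*$. For every $r$, at the end of each block before it quits, its regret over the $t$ rounds played is w.h.p. at most*
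$$C\Lambda\Big(\chi_\ell'2^{-\ell}t+n_\ell\sum_{\text{blocks }b}\min\{1,V_b\}+\frac{n_\ell}{q^{12}}\sum_{\text{stretches }s}\min\{1,V_s\}\Big)+q^{40}K2^\ell.$$
*The sums are over completed blocks and stretches.*

The following is our main result.

**Theorem 4.** *There is an absolute constant $a$ such that Algorithm 2, given only $D$ and $T$, satisfies the following with probability at least $1-1/T$.*

*(a) If $B_T\le T^{2/5}$, the full version has*
$$R_T\le C\Lambda^6(r_*B_T)^{1/3}T^{2/3}+(r_*\Lambda)^a\sqrt{KT}.$$

*(b) For every $B_T$, the basic version has*
$$R_T\le(r_*\Lambda)^a\big(B_T^{1/3}T^{2/3}+\sqrt{KT}\big).$$

**Proof Sketch for Theorems 3 and 4.** The coarse phases confine play to arms within $P^5\varepsilon$ of the best. A kernel that fits the covariance (4) removes the remaining factor $P^5$, and the weights select such a kernel in all but $Kq^{O(1)}$ stable stretches. If the blocks are too long, a faster level occasionally earns visibly more than the previous period, which causes an alarm. The full proofs are in Appendix C.

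Both terms are needed, as follows from known lower bounds.

**Proposition 5.** *Let $2\le r\le K$ and $1\le B_T\le T/r$. Every algorithm has expected regret $\Omega((rB_T)^{1/3}T^{2/3}+\sqrt{KT})$ on some instance with $r_*\le r$ and budget $B_T$. The first term remains if the features are given.*

## 6 Bounds in Terms of Maximum Information Gain

**Lemma 6.** *Let $k$ be a kernel with $k(x,x)\le1$ and $\|f_t\|_k\le B$ for all $t$, where $B\ge1$. Then $r_*\le CB^2(1+\gamma_T(k))$.*

**Corollary 7.** *Let $\gamma^*$ be the infimum of $B^2(1+\gamma_T(k))$ over all pairs $(k,B)$ in Lemma 6. The kernel may depend on the whole reward sequence. Theorem 4 holds with $\gamma^*$ in place of $r_*$, after adjusting constants. In particular, for $B_T\le T^{2/5}$,*
$$R_T=\tilde O\big((\gamma^*B_T)^{1/3}T^{2/3}+(\gamma^*)^a\sqrt{KT}\big).$$
*For each fixed $b\ge1$ and all $1\le B_T\le T/2$, the minimax regret over instances with $\gamma^*\le C\Lambda^b$ is $\tilde\Theta(B_T^{1/3}T^{2/3}+\sqrt{KT})$.*

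**Remark 2.** The last statement covers a squared exponential kernel on an unknown placement of the arms in $[0,1]^d$, for fixed $d$. Not knowing the kernel then costs only logarithmic factors as long as $K\le(B_T^2T)^{1/3}$. For $K=T^{1/3}$ and $B_T=1$, the regret is $\tilde O(T^{2/3})$, while the unstructured rate is $T^{7/9}$.

## 7 Conclusion

A learner in a drifting environment can compete with the best kernel in hindsight. The number of arms enters through an additive term that does not grow with the drift. Our exponent $a$ is very large, the algorithms enumerate feature maps, and the rewards must be fixed in advance. Open questions include the true dependence on $r_*$ in the additive term, the extension of Theorem 4(a) beyond $B_T=T^{2/5}$, and the existence of a polynomial-time algorithm.

# Appendix

## A List of notations

- $\kappa=2r$, and $N=\lceil Cr^2\Lambda\rceil$ for a large $C$. In particular $N\ge\log_{4/3}|\mathcal G|$ and $N\ge\Lambda+2$.
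- For finite $A\subset\mathbb R^r$, $\|u\|_A$ is the least $\ell_1$ norm of coefficients expressing $u$ in terms of $A$. It is infinite outside the span of $A$.
- The set $A$ *covers* $u$ if $\|u\|_A\le\kappa$.
- Seminorms on $\mathbb R^r$ may take the value $\infty$.
- $\delta=1/(16N)$, $\omega=\kappa^3\eta$ and $\tau=150\kappa^2\omega$.

## B Proof of Confidence Bounds

### B.1 Preliminary results

**Lemma 8.** *Let $u_1,\dots,u_n\in\mathcal G-\mathcal G$. Each of the following implies $n\le N$.*

*(a) No $u_i$ is covered by its predecessors, or no $u_i$ is covered by its successors.*

*(b) There are seminorms $\mu_i$ with $\mu_i(u_i)>\kappa$ and $\mu_i(u_j)\le1$ for all $j>i$.*

*Proof.* Condition (b) implies the second form of (a), which is the first form in reverse order. For the first form, maintain a basis of the current span, chosen among the $u_i$. A new vector either increases the dimension or has a coordinate exceeding 2 in absolute value. In the latter case, exchanging it into the basis at least doubles the volume. The volume of $d$ independent vectors of $\mathcal G-\mathcal G$ lies between $T^{-d}$ and $(2\sqrt r)^d$. Hence $n\le r+r^2\log_2(2\sqrt rT)\le N$. ∎

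**Centers.** Consider a weighted family of combinations of the queries. The *radius* of a member $c$ is the least $\rho$ such that the members $c'$ with $\hat\nu(c-c')\le\rho$ carry more than half the weight. A *center* is a member of least radius.

Suppose that answers are accurate, all members have $\ell_1$ norm at most $b$, and more than half the weight satisfies $\nu(e_x-c')\le\rho$. Any such member has radius at most $2\rho+2b\eta$. Two majorities intersect, so a center $c$ satisfies
$$\nu(e_x-c)\le3\rho+4b\eta.\tag{5}$$

### B.2 Proof of Theorem 1

The completer is a chain of stages $m=2^{\lceil\log_2K\rceil},\dots,2,1$. Stage $m$ receives at most $m$ arms. If it receives at most $m/2$, it passes them on. Otherwise it keeps at least half, produces outputs for them, and passes on the rest. It chooses which arms to keep before any answer arrives. Each stage has its own positions in the query list, and the completer quits when a stage does.

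For the analysis, let the other stages continue after one quits, and let that one pass on nothing. The inputs of a stage then depend only on earlier stages, and we condition on those. So fix $m=2^I<2K$ and a sequence of calls with $m/2<|E_s|\le m$.

The stage uses some *base queries* and two random *tests*, in separate positions. Its outputs use only answers about base queries. By the assumption on the answering rule, we may regard the tests as drawn after the outputs are formed. Accuracy of the answers is used only in the deterministic steps below.

**Step 1: preliminary outputs.** A *voter* keeps a set $\Phi$ of feature maps, initially all of them. Given a set of arms, it builds a list greedily. It appends $x$ as long as, for more than half of the maps $\varphi\in\Phi$, the features of the listed arms do not cover $\varphi(x)$. By Lemma 8(a), each map is in such a majority at most $N$ times. So the list has at most $2N$ arms.

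At the end, each given arm $x$ is covered under at least half of the maps. Each of these maps proposes a combination $c$ of the list, with $\|c\|_1\le\kappa$, such that $e_x-c$ is one of its relations. The proposal is chosen as a function of the map's values on the list and at $x$. Let $\hat c_s(x)$ be a center of the proposals.

Call $x$ *doubtful* if at least half of the proposals have $\nu_s(e_x-c)>6\kappa\eta$. By (5),
$$\nu_s(e_x-\hat c_s(x))\le22\kappa\eta\quad\text{unless }x\text{ is doubtful}.\tag{6}$$

When the first test is $x$, the voter deletes the maps whose proposal has $\hat\nu_s(e_x-c)>4\kappa\eta$. The stage quits if $\Phi$ becomes empty. A map as in (ii) is never deleted.

A test that deletes at least a quarter of $\Phi$ is a *correction* of $x$. Testing a doubtful arm always gives a correction. If the voter has seen $d$ arms, membership in $\Phi$ depends only on the values at those arms. A nonempty $\Phi$ therefore has density at least $|\mathcal G|^{-d}$, so there have been at most $dN$ corrections.

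The stage uses one voter for each *tier* $0,1,\dots$. Every arm starts in tier 0 and moves up after $2N$ corrections in its current tier. Each voter handles the arms of $E_s$ in its tier, and the voters' lists are the base queries. By the last paragraph, at most half of the arms that reach a tier leave it. So there are at most $\Lambda+1$ tiers, and each arm is corrected at most $4N\Lambda$ times.

At the outset, draw independent sets $D_0,\dots,D_I$, where $D_i$ contains each arm independently with probability $2^i/m$. W.h.p. $|E_s\cap D_i|\le C\Lambda2^i$ for all $s,i$. For the first test, choose $i$ uniformly and then a uniform arm of $E_s\cap D_i$, if there is one. An arm of $E_s\cap D_i$ is tested with probability at least $1/(C\Lambda^22^i)$. By (2), w.h.p.
$$\text{each arm of }D_i\text{ is doubtful in at most }CN^42^i\text{ calls}.\tag{7}$$

**Step 2: experts.** The second test is a uniform arm of $E_s$. An *expert* is specified by:

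- sets of *anchors* $A_0,\dots,A_I\subseteq D$, one for each *layer* $i$;
- a vector $v_x\in\mathcal G$ for each anchor;
- a set of *skipped* calls.

We allow at most $C_1KN^9/m$ anchors in total, and at most that many skipped calls. There are at most $e^H$ experts, where $H=C_2KN^{10}/m$ and $C_2\gg C_1$ are large constants.

An expert keeps sets $U_{x,i}$ and $W_x$, all initially $\mathcal G$. Write $\|\cdot\|_{s,i}$ for $\|\cdot\|_A$ with $A=\{v_x:x\in E_s\cap A_i\}$. Each call starts with no arm flagged, and the expert acts as follows.

1. For each layer $i$, call $x\in E_s$ *loose* if some $u\in U_{x,i}$ has $\|u\|_{s,i}>\kappa^2$. If at most $\delta|E_s|$ arms are loose, flag them. Otherwise *prune layer $i$*: for every loose $x$, delete from $U_{x,i}$ all $u$ with $\|u\|_{s,i}>\kappa$.

2. Let $i_s(u)$ be the least $i$ with $\|u\|_{s,i}\le\kappa^2$. For each unflagged $x$, delete from $W_x$ all $u$ for which no such $i$ exists.

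3. Call $W_x-W_x$ the differences of $x$. Look for a set $Y$ of at most $\delta|E_s|$ unflagged arms, one of whose differences is not covered by the differences of the unflagged arms outside $Y$. If there is one, flag $Y$ and repeat.

4. Whenever $i_s(u)$ exists, write $u=\sum_bd_b(u)v_b$ over $b\in E_s\cap A_{i_s(u)}$, with $\|d(u)\|_1\le\kappa^2$. Put $\Pi_s(u)=\sum_bd_b(u)\hat c_s(b)$, so that $\|\Pi_s(u)\|_1\le\kappa^3$.

5. The expert is *idle* if the call is skipped. It is also idle if, for some unflagged $x$, the set $W_x$ is empty or contains $u,u'$ with $\hat\nu_s(\Pi_s(u)-\Pi_s(u'))>\tau$. Otherwise, at every unflagged $x$, it predicts $\Pi_s(u)$ for the first $u\in W_x$.

6. If the call is not skipped and the second test is an unflagged arm $x$, delete from $W_x$ all $u$ with $\hat\nu_s(e_x-\Pi_s(u))>25\omega$.

By Lemma 8(a), action 3 repeats at most $N$ times. So every expert flags at most $(I+1+N)\delta|E_s|\le|E_s|/8$ arms, and does so before the answers arrive. Action 3 also guarantees the following for every seminorm and every $\rho>0$.

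(★) *If $W_x$ has diameter above $\kappa\rho$ for one unflagged arm, then it has diameter above $\rho$ for more than $\delta|E_s|$ unflagged arms.*

Indeed, otherwise the unflagged arms of diameter above $\rho$ would be an eligible set $Y$.

**Step 3: aggregation and the proof of (i).** Experts start with weight 1. The stage keeps the arms that are flagged by at most a quarter of the weight. By Markov's inequality, these are at least half of $E_s$. For each of them it outputs a center of the predictions, or zero if there are none.

It then multiplies the weights of idle experts by $e^{-1/m}$. It deletes every expert whose prediction $c$ at the second test $x$ has $\hat\nu_s(e_x-c)>2\tau$. It quits if the total weight falls below $e^{-H}$.

If idle experts carry at least a quarter of the weight, the total weight shrinks by a factor of at most $1-1/(8m)$. This happens at most $CmH$ times.

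In any other call, each kept arm is predicted by at least half of the weight. Suppose that the output at $x$ has error above $10\tau$. By (5), at least a quarter of the weight has error above $3\tau$ at $x$. With probability at least $1/m$ the second test is $x$, and all that weight is deleted. Such deletions happen at most $CH$ times. By (2), there are w.h.p. at most $CmH$ such calls.

Summing over stages proves (i) for $P=(r\Lambda)^{O(1)}$.

**Step 4: anchors for a good expert.** For (ii), let $v_x$ be the values of the given feature map. Define recursively
$$S_0=D,\qquad A_i=S_i\cap D_i,\qquad X_{s,i}=\{x\in E_s\cap S_i:\|v_x\|_{s,i}>\kappa\}.$$
Let $S_{i+1}\subseteq S_i$ be the union of the $X_{s,i}$ over the calls in which layer $i$ is pruned. Those calls are determined by $A_i$ and the fixed inputs. Hence $S_i$ is independent of $D_i$.

To bound $X_{s,i}$, scan $E_s\cap S_i$ in a fixed order, starting with an empty list. Call an arm *new* if the vectors of the current list do not cover its vector. Append it if it is new and lies in $D_i$. Each new arm is appended with probability $2^i/m$, and at most $N$ arms are appended. Every arm of $X_{s,i}$ is new. So (2) gives, w.h.p.,
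$$|X_{s,i}|\le CNm2^{-i}.\tag{8}$$
Also $X_{s,I}=\emptyset$, because $D_I=D$.

By Lemma 8(b), applied to the seminorms $\|\cdot\|_{s,i}/\kappa$, each set $U_{x,i}$ is pruned at most $N$ times. Pruning a layer affects more than $\delta m/2$ arms, so each layer is pruned in at most $CKN^2/m$ calls. With (8), this gives $|S_i|\le CKN^32^{-i}$. Therefore, w.h.p.,
$$|A_i|\le CKN^3/m.\tag{9}$$

If action 1 leaves $x\in E_s$ unflagged, then for each $i$,
$$x\in X_{s,i}\quad\text{or}\quad i_s(v_x)\le i.\tag{10}$$
For $x\in S_i$ this is immediate. Otherwise $x\in S_j\setminus S_{j+1}$ for some $j<i$. Then $v_x$ is never deleted from $U_{x,j}$. Since $x$ is unflagged, $\|v_x\|_{s,j}\le\kappa^2$. Taking $i=I$ in (10) shows that $i_s(v_x)$ exists, so action 2 never deletes $v_x$.

**Step 5: the good expert survives.** Call $(s,x)$ an *exception* if action 1 leaves $x$ unflagged and $E_s\cap A_{i_s(v_x)}$ contains a doubtful arm.

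By (7) and (9), layer $i$ has a doubtful anchor in at most $CKN^72^i/m$ calls. By (8) and (10), at most $CNm2^{-i}$ unflagged arms of a call have $i_s(v_x)=i$. This bound is trivial for $i=0$. Multiplying and summing over $i$, there are at most $CKN^9$ exceptions.

Exceptions do not depend on the second tests. So w.h.p. at most $CKN^9/m$ second tests hit an exception. Let the expert skip exactly those calls. It is one of the allowed experts.

If $x$ is unflagged and $(s,x)$ is not an exception, then $e_x-d(v_x)$ is a relation, and (6) gives
$$\nu_s(e_x-\Pi_s(v_x))\le(1+\kappa^2)\eta+22\kappa^3\eta\le23\omega.$$
The corresponding answer is at most $25\omega$, so $v_x$ always remains in $W_x$. A prediction at such an arm therefore receives an answer of at most $\tau+27\omega\le2\tau$. The expert is never deleted.

**Step 6: the good expert is rarely idle.** Call $s$ *clean* if no anchor in $E_s$ is doubtful. At most $CKN^7$ calls are not clean, and clean calls are never skipped. Define a seminorm on $\mathbb R^r$ by
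$$\mu_s(u)=\inf\Big\{\nu_s(d)+\eta\|d\|_1:\ d\in\mathbb R^{E_s},\ \textstyle\sum_xd_xv_x=u\Big\}.$$
Two representations of $u$ differ by a relation. Hence every representation $d$ satisfies $|\mu_s(u)-\nu_s(d)|\le\eta\|d\|_1$. In a clean call, (6) then gives
$$\big|\nu_s(\Pi_s(u)-\Pi_s(u'))-\mu_s(u-u')\big|\le45\omega.\tag{11}$$

Suppose that the expert is idle in a clean call. By (11), some unflagged $W_x$ has $\mu_s$-diameter above $100\kappa^2\omega$. By (★), more than $\delta|E_s|$ unflagged arms have diameter above $100\kappa\omega$. This last event is determined before the second test of the call.

With probability above $\delta$, the test hits one of these arms. Action 6 and (11) then reduce its diameter to at most $54\omega+45\omega<100\omega$. By Lemma 8(b), this happens at most $N$ times per arm. By (2), the expert is w.h.p. idle in at most $CKN/\delta$ clean calls.

In total it is idle at most $mH$ times. Its weight stays at least $e^{-H}$, so the stage never quits. ∎

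### B.3 Proof of Lemma 2

The queries of a call are independent of the noise, positions and splittings used to measure them. We condition on the queries.

In a coarse call, every measurement error is w.h.p. at most $CP\sqrt{\Lambda/(P^54^j)}\le2^{-j}/(2P)$.

Consider a training stretch. Let $n=Q4^{j_1}$ be the cell length, and put
$$\sigma=CP/\sqrt n\le CP^6\varepsilon,\qquad\eta_0=\sigma(P\Lambda/M)^{1/4}.$$
Since $M\ge q^{12}$, we have $\eta_0\le CP^7q^{-3}\varepsilon$.

The averages of $f_t$ on the two halves of cell $u$ have the form $\bar f_u\pm h_u$. Hoeffding's inequality for the random splitting gives $\|h_u\|_\infty^2\le C\Lambda V_u/n^2$, where $V_u$ is the variation in the cell. Here we used $\|f_{t+1}-f_t\|_\infty\le2$. The level is sharp, so $n\sqrt M\ge q^24^\ell\ge T^{2/5}\ge B_T$. Therefore
$$\frac1M\sum_u\|h_u\|_\infty^2\le\frac{C\Lambda B_T}{Mn^2}\le C\eta_0^2.\tag{12}$$

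Condition on the splitting. The measurement errors are centered, $\sigma$-sub-Gaussian in each position, and independent across halves and cells. Let $\|c\|_1=1$, and expand $\Psi=M^{-1}\sum_u\langle c,z_u\rangle\langle c,z_u'\rangle$.

- The product of the means contributes $\nu(c)^2-M^{-1}\sum_u\langle c,h_u\rangle^2$.
- As $c$ varies, the vector $(\langle c,\bar f_u+h_u\rangle)_u$ stays in a fixed subspace of dimension at most $P$. For each position, the errors of the other half have a projection of norm at most $C\sigma\sqrt{P\Lambda}$ on this subspace. With (12), the cross term is at most $C\eta_0(\nu(c)+\eta_0)$. The other cross term is symmetric.
- By Bernstein's inequality for each pair of positions, the product of the errors contributes at most $C\sigma^2\sqrt{\Lambda/M}\le C\eta_0^2$.

So w.h.p. $|\Psi-\nu(c)^2|\le C\eta_0(\nu(c)+\eta_0)$ for all such $c$. Treating $\nu(c)\ge\eta_0$ and $\nu(c)<\eta_0$ separately gives $|\hat\nu(c)-\nu(c)|\le C\eta_0\le\varepsilon/q^2$. ∎

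## C Proof of Regret Bound

### C.1 Elimination under drift

Let $f$ be the first reward function of a block, and put $\Delta(x)=\max f-f(x)$. Say that phase $j$ has *slack* $w$ if $|\hat g-f|\le2^{-j}+w$ on $E^j$.

**Lemma 9.** *Suppose that all phases before $j$ have slack $w$. Then $\Delta\le12\cdot2^{-j}+C\Lambda w$ on $E^j$. If also $w\le2^{-j}$, then $E^j$ contains every arm with $\Delta\le2^{-j}$.*

*Proof.* The case $j\le0$ is trivial. In phase $i$, the best remaining arm survives if $w\le2^{-i}$. Otherwise the maximizer of $\hat g$ survives, and it is worse by at most $4w$. Every survivor is within $6\cdot2^{-i}+2w$ of the best arm of $E^i$. There are at most $\Lambda$ phases, which proves the first claim. For the second, note that $\Delta(x)+2(2^{-i}+w)<4\cdot2^{-i}$ for all $i<j$. ∎

### C.2 Proof of Theorem 3

**Applying Theorem 1.** Draw all noise, measurement positions and splittings in advance. The calls of the completer for phase $j$ depend only on the phases before $j$. The uncancelled training calls depend only on the coarse phases and the training coins. After conditioning on these, each completer faces fixed calls and a fixed answering rule of the required kind. By Lemma 2 and Theorem 1, each makes at most $PK$ mistakes before quitting.

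In a training call without a mistake, every $c$ supported on $E^+$ satisfies
$$\Big|\hat\nu\big(\textstyle\sum_xc_xc_s(x)\big)-\nu(c)\Big|\le2P\eta\|c\|_1.\tag{13}$$

The condition $q^{40}K4^\ell\le T$ ensures that $2\sqrt{q/T}$ is below every value of $\eta$ used. Suppose that $r\ge r_*$. Then by (1), no completer quits. By (13), the weight of $\varphi_*$ is halved only on mistakes, so it stays at least $2^{-PK}$. Thus Algorithm 1 does not quit.

**Coarse phases.** Write $n=n_\ell$, so that $n\varepsilon=4Q2^\ell$. In block $b$, the regret of a round is at most $\Delta(x_t)+2V_b$, and at most 2. We charge $C\Lambda n\min\{1,V_b\}$ to each block and omit terms $C\Lambda V_b$ from now on.

A coarse call without a mistake estimates $\bar f_W$ to within $2P\eta=2^{-j}$. Say that a phase *fails* if at least half of its calls are mistakes. Otherwise it has slack $V_b$. Phase $j$ fails in at most $2PK2^{j-j_1}$ blocks, so there are at most $2PK$ failures in total.

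Phase $j$ lasts $2^{\ell+j}$ rounds. By Lemma 9, the coarse phases up to and including the first failure cost at most $C\Lambda2^\ell\le C\Lambda n\varepsilon$ per block. If the first failure is in phase $j$, later play inside $E^j$ costs at most $12n2^{-j}$. Summed over failures, this is at most $C\Lambda P^6Kn\varepsilon$.

**Training stretches.** After the coarse phases, a training block plays only in $E^{j_0-4}$. Beyond the charge for failures, this costs $Cq^{25}\varepsilon$ per round. By (2), all training stretches together cost at most $C\varepsilon t+C\Lambda q^{37}n\varepsilon$.

**Ordinary stretches.** After coarse phases without a failure, an ordinary block plays in $E^{j_1}$. This costs at most $CP^5\varepsilon$ per round, which proves the theorem when $\chi_\ell'=P^5$. From now on, let the level be sharp, let $r_*\le q$, and put $\eta=\varepsilon/q^2$.

Consider a stretch with no failure and with $V_s\le2^{-j_0}/(C\Lambda)$. Its gap functions differ from block to block by at most $2V_s$. Both inclusions in the definition of stability then follow from Lemma 9:
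$$E^{j_1}\subseteq\{\Delta_{\rm first}\le2^{-j_0}\}\subseteq E^+\subseteq\{\Delta\le16\cdot2^{-j_0}\}\subseteq E^{j_0-4}.$$
Here $\Delta_{\rm first}$ is the gap function of the first block. If $j_0\le0$, every stretch is stable. So an unstable stretch with no failure has $\min\{1,V_s\}\ge q^{25}\varepsilon/(C\Lambda)$. Its cost is at most
$$Cq^{12}nP^5\varepsilon\le q^{-12}n\min\{1,V_s\}.$$

Call a map *adequate* for a stable stretch if all its relations supported on $E^+$ satisfy $\nu(c)\le5P\eta\|c\|_1$. Let $\alpha_s$ be the fraction of weight on inadequate maps at the start of that stretch. By (13), a training call without a mistake shrinks the total weight by a factor of at most $1-\alpha_s/2$.

The total weight starts at $|\mathcal G|^K\le2^{PK}$ and stays at least $2^{-PK}$. So $\sum\alpha_s\le CPK$ over stable training stretches. Given the coarse phases, apply (2) first to the training coins and then to the draws of $\varphi$. W.h.p., an inadequate map is drawn in at most $CPKq^{25}$ stable stretches.

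These stretches, the stretches with a failure, and the last unfinished stretch together cost at most $CP^6Kq^{37}n\varepsilon$.

**Stable stretches with an adequate map.** For each cell $u$, let $\beta_u$ be the maximum of $|\langle c,\bar f_u\rangle|$ over relations of $\varphi$ supported on $E^+$ with $\|c\|_1\le1$.

The matrix $[\bar f_u(x)]$ is entrywise within $\eta$ of a matrix $G$ of rank at most $q$. Let $\lambda_u$ be the diagonal entries of the orthogonal projection onto the column space of $G$. Then $\sum_u\lambda_u\le q$. Adequacy gives $\|Gc\|_2\le6P\eta\sqrt M$, and so $|(Gc)_u|\le6P\eta\sqrt{M\lambda_u}$. By Cauchy–Schwarz,
$$\frac1M\sum_u\beta_u\le7P\sqrt q\,\eta.\tag{14}$$

Consider a fine phase $j$ on rounds $W$. The coefficient $\varphi(x)^\top\Sigma^+\varphi(x_t)$ has absolute value at most $r$ and second moment at most $r$. By Bernstein's inequality and the choice of $Q$, the estimate $\hat g(x)$ is w.h.p. within $2^{-j}$ of its mean. That mean is $\langle c,\bar f_W\rangle$, where
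$$c_{x'}=\pi(x')\,\varphi(x)^\top\Sigma^+\varphi(x').$$
Here $\|c\|_1\le\sqrt r$, and $e_x-c$ is a relation supported on $E^+$. Since $W$ is a union of cells, all phases of block $b$ have slack
$$V_b+2\sqrt r\sum_{u\subseteq b}\beta_u.$$

A block has at most $2P^{10}$ cells. By (14), the second term averages at most $CP^{12}\sqrt q\,\eta\le\varepsilon$ over the blocks of the stretch. By Lemma 9, the rounds after the coarse phases cost on average at most
$$C\sum_{j\le\ell}Q2^j+C\Lambda n\varepsilon\le C\Lambda n\varepsilon$$
per block.

All terms above that involve neither $t$ nor the variation sum to at most $q^{40}K2^\ell$. ∎

### C.3 Proof of Theorem 4

**Regret of each level.** Fix an epoch and condition on the past. Given the assignment of periods, Theorem 3 applies to every level. For all $\ell\le L$,
$$\Gamma_L/2\le p_\ell\Gamma_\ell\le\Gamma_L,\qquad\max\{n_L,\ q^{40}K2^\ell\}\le2^{-L}T\le\Gamma_L.$$

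Apply (2) to the time given to level $\ell$ and to the block terms in Theorem 3. One period contributes at most $n_L$ to each of them. If $\chi_\ell'2^{-\ell}>1$, use the trivial bound of 2 per round instead of Theorem 3.

The stretch terms are handled in the same way if $q^{12}n_\ell\le n_L$, since stretches then tile the periods. Otherwise $2^{L-\ell}<q^6$, so $p_\ell\ge q^{-12}$. In that case the stretch terms sum to at most $q^{-12}n_\ell B_T\le p_\ell n_\ell B_T$.

Hence w.h.p., over the completed periods before any learner quits, the regret of level $\ell$ satisfies
$$\mathrm{Reg}_\ell\le C\Lambda^2p_\ell\big(\chi_\ell'2^{-\ell}T+n_\ell B_T\big).\tag{15}$$

Let $O_i$ and $\bar Y_i$ be the sums of $\max f_t$ and of $f_t(x_t)$ over period $i$. W.h.p. $|Y_i-\bar Y_i|\le n_L2^{-L}$. For $i\ge2$ put
$$d_i=(O_i-\bar Y_{i-1})_++2n_L2^{-L}\in[0,4n_L].$$
This is determined before the level of period $i$ is drawn, and
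$$(Y_i-Y_{i-1})_+\le d_i\le(Y_i-Y_{i-1})_++(O_i-\bar Y_i)+4n_L2^{-L}.\tag{16}$$

**No false alarms.** Suppose that $r_*\le q$ and $n_LB_T\le2^{-L}T$. By (15), the total regret of the completed periods is at most $C\Lambda^3\Gamma_L$. Also $\sum_i|O_i-O_{i-1}|\le n_LB_T$. So $\sum_id_i\le C\Lambda^3\Gamma_L$. By (16), there is no alarm if $C_0$ is large enough.

**Regret of an epoch.** Now drop these two assumptions. Consider the periods before the last one of the epoch, so that no alarm has yet occurred. For any $\ell\le L$, (2) and (16) give
$$p_\ell\sum_id_i\le2\sum_{i\text{ given to }\ell}d_i+C\Lambda n_L\le C\Lambda^3\Gamma_L+2\,\mathrm{Reg}_\ell.$$
By telescoping, the regret of the whole epoch is at most $\sum_id_i+4n_L$. By (15), it is therefore at most
$$C\Lambda^3\min_{0\le\ell\le L}\big(\chi_\ell'2^{-\ell}T+n_\ell B_T\big).\tag{17}$$

**The parameters reached.** A learner quits only if $r<r_*$. So always $r<2r_*$, and there are $O(\Lambda^2)$ epochs. Let $\ell_*$ be the largest integer with $n_{\ell_*}B_T\le2^{-\ell_*}T$. Then
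$$2^{-\ell_*}T\le C(QB_T)^{1/3}T^{2/3}.\tag{18}$$

Whenever the algorithm reaches step 2,
$$L\ge\ell_*\qquad\text{or}\qquad2^{-L}T\le(r_*\Lambda)^{O(1)}\sqrt{KT}.\tag{19}$$
After step 1, this follows from the maximality of $L$ and from $B_T\ge1$. An alarm at $L>\ell_*$ preserves the first alternative. An alarm at $L\le\ell_*$ implies $r_*>q$. The maximality of $q$ then gives $2^{-L}T\le(2r_*)^{20}\sqrt{KT}$, so the second alternative holds for $L-1$.

If $L<0$ or $\ell_*<0$, then (18) and (19) show that the trivial bound $2T$ suffices. If $0\le L<\ell_*$, take $\ell=L$ in (17). By (19), the epoch costs $(r_*\Lambda)^{O(1)}\sqrt{KT}$. Otherwise take $\ell=\ell_*$, which gives the bound
$$C\Lambda^3\chi'_{\ell_*}(QB_T)^{1/3}T^{2/3}.$$
Since $\chi'_{\ell_*}\le P^5$, summing over epochs proves (b).

For (a), the condition $B_T\le T^{2/5}$ and (18) give $2^{\ell_*}\ge T^{1/5}/(CQ^{1/3})$. So $\ell_*$ is sharp. If $r_*\le q$, then $\chi'_{\ell_*}=1$ and $Q\le Cr_*\Lambda$. If $r_*>q$, then $(\chi'_{\ell_*})^3Q\le P^{16}\le r_*$. In both cases the epoch costs at most $C\Lambda^4(r_*B_T)^{1/3}T^{2/3}$. Summing over epochs proves (a). ∎

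### C.4 Proof of Proposition 5

For $r\ge2$ Bernoulli arms and $1/r\le B_T\le T/r$, every algorithm has worst-case expected dynamic regret $\Omega((rB_T)^{1/3}T^{2/3})$ (Besbes et al., 2014, Theorem 1). Duplicate one arm to obtain $K$ arms. The reward matrix has rank at most $r$, with known indicator features.

For $K\le T$ stationary Gaussian arms with unit variance and means in $[0,1]$, every algorithm has worst-case expected regret $\Omega(\sqrt{KT})$ (Lattimore and Szepesvári, 2020, Theorem 15.2). Such a reward matrix has rank at most one and no variation. Take the larger of the two bounds. ∎

## D Proof of Information Gain Bounds

*Proof of Lemma 6.* Let $n=\lfloor3\gamma_T(k)\rfloor+1$. If $n>T$, the claim follows from $r_*\le T$. Otherwise put $j=\lfloor T/n\rfloor$. Greedily select arms whose canonical features $k(x,\cdot)$ have squared distance above $1/j$ from the span of those already selected.

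Suppose that $n$ arms could be selected, and observe each of them $j$ times. The posterior variance at each new arm exceeds $1/j$. The information gain is then at least $\frac n2\ln2>\gamma_T(k)$, a contradiction.

So all features lie within $j^{-1/2}\le\sqrt{2n/T}$ of a space of dimension below $n$. Projecting onto this space changes each $f_t(x)$ by at most $B\sqrt{2n/T}$. Hence $r_*\le\lceil2B^2n\rceil$. ∎

*Proof of Corollary 7.* The upper bounds follow from Theorem 4 and Lemma 6. They also hold in expectation, since $R_T\le2T$.

For the lower bound, use the instances in Appendix C.4 with $r=2$. The drifting instances have norm at most $\sqrt2$ under the kernel given by their two indicator features. A stationary instance $f$ has norm at most 1 under $k(x,x')=f(x)f(x')$. Both kernels have $\gamma_T(k)\le\ln(1+T)$, so $\gamma^*\le C\Lambda$. ∎
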